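\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem*{keywords}{Keywords}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}

\title{Widely Applicable Bayesian Information Criteria\\ with Bounded and with Vanishing Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayes free energy of a singular statistical model contains the terms $\lambda\log n-(m-1)\log\log n$, where $n$ is the sample size. Both the real log canonical threshold $\lambda$ and its multiplicity $m$ depend on the unknown true distribution. Watanabe's criterion WBIC avoids them by averaging the minus log likelihood over the posterior at inverse temperature $1/\log n$. Its error can be of order $\sqrt{\log n}$, and it misses the $\log\log n$ term.

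Under the same assumptions, we sharpen the expansion behind WBIC and make it uniform over all inverse temperatures between a constant multiple of $1/n$ and $1$. It follows that an explicit convex combination of two posterior averages, at inverse temperatures $1$ and $n^{-1+1/\log\log n}$, estimates the free energy with bounded mean absolute error. We also obtain a consistent estimator of $m$.

We then construct a convex combination of $J$ posterior averages whose error is $O_p(e^{-c\sqrt J})$ uniformly in $n$. Its temperatures and weights depend only on $n$ and $J$. Hence the free energy, including its constant term, is recovered whenever $J$ tends to infinity, however slowly. We prove that one temperature cannot give bounded error in general, that no linear rule with a fixed number of temperatures gives vanishing error, and that the order $\sqrt J$ in the exponent is minimax optimal.
\end{abstract}

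\begin{keywords}
Bayes marginal likelihood, WBIC, singular model, multiplicity, thermodynamic integration
\end{keywords}

\section{Introduction}

In mixtures, neural networks, reduced rank regressions and many other models with hidden structure, different parameters can give the same distribution, and the Fisher information can degenerate. Such models are called singular. Their posterior distributions need not be asymptotically normal, so the argument that leads to the BIC of \citet{Schwarz} does not apply.

Let $p(x|w)$ be a model with parameter $w\in W\subset\RR^d$, let $\varphi(w)$ be a prior density, and let $X_1,\dots,X_n$ be an independent sample from a density $q(x)$. The empirical log loss and the Bayes free energy are
\begin{equation}\label{eq:F}
L_n(w)=-\frac1n\sum_{i=1}^n\log p(X_i|w),\qquad
\cF=-\log\int e^{-nL_n(w)}\varphi(w)\,dw .
\end{equation}
Singular learning theory \citep{W2001,W2009,W2010} gives
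\[
\cF=nL_n(w_0)+\lambda\log n-(m-1)\log\log n+O_p(1).
\]
Here $w_0$ is an optimal parameter, $\lambda$ is the real log canonical threshold (RLCT), and $m$ is its multiplicity. All three depend on $q$.

Write $\EE_w^\beta$ for the average over the tempered posterior, whose density is proportional to $e^{-\beta nL_n(w)}\varphi(w)$, and put
\begin{equation}\label{eq:E}
\cE_n(\beta)=\EE_w^\beta[nL_n(w)].
\end{equation}
\citet{W2013} introduced $\mathrm{WBIC}=\cE_n(1/\log n)$. His main theorem says that, for $\beta=\beta_0/\log n$ with a constant $\beta_0>0$,
\begin{equation}\label{eq:old}
\cE_n(\beta)=nL_n(w_0)+\frac\lambda\beta+U_n\sqrt{\frac{\lambda}{2\beta}}+O_p(1),
\end{equation}
where $U_n$ is centered and asymptotically normal. Consequently
\begin{equation}\label{eq:olderr}
\mathrm{WBIC}-\cF=U_n\sqrt{\frac{\lambda\log n}{2}}+(m-1)\log\log n+O_p(1),
\end{equation}
and the error has two terms that can diverge.

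Several later works address this error. \citet{Friel2017} examined it numerically. \citet{ImaiB} proposed a correction of constant order to the mean of WBIC, leaving the $\log\log n$ term and the constant term of $\cF$ for further work. \citet{ImaiA} estimated $\lambda$ from a posterior variance, with the same rate $O_p(1/\sqrt{\log n})$ as Watanabe's estimator, and named the estimation of $m$ as a future problem. \citet{Hayashi} related WBIC to WAIC. \citet[Theorem D.50]{Elliott} gave an analogue of (\ref{eq:old}) in reinforcement learning along sequences with $\beta\to0$ and $n\beta\to\infty$. The singular BIC of \citet{DP} has error $O_p(1)$, but it takes the theoretical values of $\lambda$ and $m$ as input. To our knowledge, $O_p(\sqrt{\log n})$ has remained the best general guarantee for a criterion that uses a bounded number of the averages (\ref{eq:E}) and no such input.

We prove four theorems under the assumptions of \citet{W2013}. Firstly, Theorem \ref{thm:main} refines (\ref{eq:old}). It displays the contribution of the multiplicity, and its remainder bound holds simultaneously for all $\beta$ between a constant multiple of $1/n$ and $1$. Secondly, Theorem \ref{thm:two} concerns the family
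\begin{equation}\label{eq:W}
\cW_n(\beta)=(\beta\log n)\,\cE_n(\beta)+(1-\beta\log n)\,\cE_n(1),
\end{equation}
whose member at $\beta=1/\log n$ is WBIC. At another temperature, both divergent terms of (\ref{eq:olderr}) disappear:
\[
\EE\,\bigl|\cW_n(n^{-1+1/\log\log n})-\cF\bigr|=O(1).
\]
Thirdly, Theorem \ref{thm:many} gives a convex combination of $J$ values of $\cE_n$ with error $O_p(e^{-c\sqrt J})$, uniformly in $n$. Thus the number of temperatures needed for a given accuracy does not grow with the sample size. Lastly, Theorem \ref{thm:lower} gives the corresponding lower bounds.

Section 2 fixes the notation, and Section 3 collects what is needed from singular learning theory. The results are stated in Section 4 and proved in Section 5. Section 6 explains their use, Section 7 discusses related methods and limitations, and Section 8 concludes.

\section{Statistical Models and Notations}

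Let $L(w)=-\int q(x)\log p(x|w)\,dx$. We assume that $L$ attains its minimum at an interior point $w_0$ of $W$, and that all minimizers give the same density. Put
\[
f(x,w)=\log\frac{p(x|w_0)}{p(x|w)},\qquad
K(w)=\int f(x,w)q(x)\,dx,\qquad
K_n(w)=\frac1n\sum_{i=1}^nf(X_i,w).
\]
Then $K\ge0$ on $W$, and
\begin{equation}\label{eq:e}
\cE_n(\beta)=nL_n(w_0)+e_n(\beta),\qquad e_n(\beta)=\EE_w^\beta[nK_n(w)].
\end{equation}
The function $\cE_n$ is the derivative of the concave function $-\log\int e^{-\beta nL_n}\varphi\,dw$, which vanishes at $\beta=0$. Hence $\cE_n$ is nonincreasing, and
\begin{equation}\label{eq:TI}
\cF=\int_0^1\cE_n(\beta)\,d\beta .
\end{equation}
The symbols $\EE$ and $\PP$ refer to the sample. Throughout, $n\ge2$ and
\[
\ell=\log n,\qquad \tau=n\beta,\qquad s=\log\tau .
\]
Table \ref{tab:not} lists the main symbols.

\begin{table}[tb]
\centering
\begin{tabular}{|c|l|c|}
\hline
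Symbol & Meaning & Equation\\
\hline
$\cF$ & Bayes free energy & (\ref{eq:F})\\
$\cE_n(\beta)$, $e_n(\beta)$ & posterior averages of $nL_n$ and $nK_n$ & (\ref{eq:E}), (\ref{eq:e})\\
$\cW_n(\beta)$ & criterion with two temperatures & (\ref{eq:W})\\
$\widehat\cF_{n,N}$ & criterion with at most $5N^2$ temperatures & (\ref{eq:Fhat})\\
$\lambda$, $m$ & RLCT and multiplicity & (\ref{eq:rlct})\\
$\xi_n$, $M_n$, $R_n$ & normalized empirical process and its size & (\ref{eq:xi})\\
\hline
\end{tabular}
\caption{Main symbols}\label{tab:not}
\end{table}

\section{Singular Learning Theory}

The following conditions of \citet{W2013} are assumed throughout.

\medskip\noindent{\bf Fundamental Conditions.}
\begin{enumerate}
\item[(1)] $W$ is compact, has interior points, and is defined by finitely many analytic inequalities.
\item[(2)] The prior density factors as $\varphi=\varphi_1\varphi_2$, with $\varphi_1\ge0$ analytic and $\varphi_2>0$ smooth.
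\item[(3)] $w\mapsto f(\cdot,w)$ is analytic as a map from a neighborhood of $W$ into $L^6(q)$.
\item[(4)] For some $\epsilon,c_0>0$, we have $K(w)\ge c_0\int f(x,w)^2q(x)\,dx$ whenever $w\in W$ and $K(w)\le\epsilon$.
\end{enumerate}
We also make explicit the nondegeneracy that is needed there for $0<\lambda<\infty$: the set $\{K=0\}$ has prior mass zero, and $\{K<t\}$ has positive prior mass for every $t>0$.

We quote one result from the theory. It rests on Hironaka's resolution of singularities and is proved in \citet[Chapter 6]{W2009} and \citet{W2010}; see also \citet[Theorem 1 and Section 5.4]{W2013}. We have split the charts into orthants and rescaled them.

\begin{Theorem}[Standard Representation]\label{thm:std}
For sufficiently small $\epsilon>0$, the set $\{w\in W:K(w)\le\epsilon\}$ is covered by the images of finitely many analytic maps $g_\alpha:[0,1]^d\to W$ such that
\begin{gather*}
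K(g_\alpha(u))=\kappa_\alpha u^{2k},\qquad
f(x,g_\alpha(u))=\sqrt{K(g_\alpha(u))}\;a_\alpha(x,u),\\
\int_{K\le\epsilon}A\,\varphi\,dw
=\sum_\alpha\int_{[0,1]^d}(A\varphi_2)(g_\alpha(u))\,b_\alpha(u)\,u^h\,du
\end{gather*}
for every integrable $A$. Here $\kappa_\alpha>0$, and $k\ne0$ and $h$ are multi-indices of nonnegative integers depending on $\alpha$. The function $a_\alpha$ is $L^6(q)$-valued analytic near the cube. The function $b_\alpha\ge0$ is smooth, and positive on $[0,1)^d$. These objects do not depend on $\varphi_2$.
\end{Theorem}

With the convention $1/0=\infty$, the RLCT and its multiplicity are
\begin{equation}\label{eq:rlct}
\lambda=\min_\alpha\min_j\frac{h_j+1}{2k_j},\qquad
m=\max_\alpha\#\Bigl\{j:\frac{h_j+1}{2k_j}=\lambda\Bigr\}.
\end{equation}

\noindent{\bf Convention on constants.}
Let $D$ be a common bound on $W$ for $\varphi_2$, $1/\varphi_2$ and the Lipschitz constant of $\varphi_2$. Unless stated otherwise, the positive constants $c,C,\delta,s_0$, and those implied by $O(\cdot)$, depend only on $q,p,W,\varphi_1$ and $D$. In particular, they do not depend on $n$, $\beta$ or the sample. The values of $c$ and $C$ may change from line to line.

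\medskip\noindent{\bf Definition.}
For a function $A$ on $\{w\in W:K(w)>0\}$, let $\|A\|$ be $\sup|A|$ plus the largest of the Lipschitz constants of the functions $A\circ g_\alpha$ on $(0,1]^d$. Put
\begin{equation}\label{eq:xi}
\xi_n(w)=\frac{\sqrt n\,(K(w)-K_n(w))}{\sqrt{K(w)}},\qquad M_n=\|\xi_n\|,\qquad R_n=1+M_n .
\end{equation}

The next two lemmas are quantitative forms of familiar facts \citep{AGV,W2009}. We prove them in Section 5 because their uniformity is needed.

\begin{Lemma}\label{lem:mom}
$\sup_n\EE[M_n^6]<\infty$.
\end{Lemma}

\begin{Lemma}\label{lem:vol}
There is a linear map $A\mapsto Q_A$, from functions with $\|A\|<\infty$ to polynomials of degree at most $m-1$ with coefficients $O(\|A\|)$, such that
\[
\Bigl|\int_{K\le t}A\,\varphi\,dw-t^\lambda Q_A\Bigl(\log\frac1t\Bigr)\Bigr|\le C\|A\|\,t^{\lambda+\delta}
\qquad\text{for all }t>0 .
\]
The coefficient $\Lambda(A)$ of degree $m-1$ in $Q_A$ is a sum of integrals of the continuous extensions of $A\circ g_\alpha$ against finite positive measures on $[0,1]^d$. Moreover $\Lambda(1)\ge c$.
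\end{Lemma}

We define
\begin{equation}\label{eq:PU}
P(s)=\int_0^\infty e^{-y}y^\lambda Q_1(s-\log y)\,dy,\qquad
U_n=-\frac{\Gamma(\lambda+1/2)}{\sqrt{2\lambda}\,\Gamma(\lambda)}\,\frac{\Lambda(\xi_n)}{\Lambda(1)} .
\end{equation}
The polynomial $P$ is deterministic and has degree $m-1$. Its coefficients are $O(1)$ and its leading coefficient is at least $c$, so its roots are $O(1)$. By the two lemmas and Fubini's theorem, $\sqrt n\,U_n$ is a sum of $n$ independent copies of $U_1$, which has mean zero and finite variance. Hence $U_n$ converges in law to a centered, possibly degenerate, normal variable.

\medskip\noindent{\bf Example.}
Take the model $\mathcal N(a^2b^2,1)$, the uniform prior on $(a,b)\in[-1,1]^2$, and $q=\mathcal N(0,1)$. Then $K=a^4b^4/2$, $\lambda=1/4$ and $m=2$. The function $\xi_n$ is the constant $\sqrt{2/n}\sum_iX_i$, so $U_1$ has positive variance. Both divergent terms of (\ref{eq:olderr}) are present.

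\section{Main Results}

\begin{Theorem}[Expansion at All Temperatures]\label{thm:main}
There is a constant $s_0\ge1$ such that, almost surely, for all $n$ and all $\beta\le1$ with $s=\log(n\beta)\ge s_0$,
\[
\cE_n(\beta)=nL_n(w_0)+\frac1\beta\Bigl(\lambda-\frac{P'(s)}{P(s)}\Bigr)+U_n\sqrt{\frac\lambda{2\beta}}+r_n(\beta),
\]
where
\[
|r_n(\beta)|\le C\Bigl(R_n^6+\frac{M_n}{s\sqrt\beta}+\frac{(n\beta)^{-\delta}}{\beta}\Bigr).
\]
\end{Theorem}

We have $P'(s)/P(s)=(m-1)/s+O(s^{-2})$. So for $\beta=\beta_0/\log n$ the theorem gives (\ref{eq:old}), with a remainder that is bounded in $L^1$. When $\beta$ is much smaller, the multiplicity term dominates the fluctuation. The next theorem chooses $\beta$ so that this term reproduces $(m-1)\log\log n$.

\begin{Theorem}[Two Temperatures]\label{thm:two}
Let $\beta_n^\circ=n^{-1+1/\log\log n}$.
\begin{enumerate}
\item[(1)] For all sufficiently large $n$, we have $|\cW_n(\beta_n^\circ)-\cF|\le CR_n^4$. In particular,
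\[
\EE\,|\cW_n(\beta_n^\circ)-\cF|=O(1).
\]
\item[(2)] Suppose $m\ge2$. Let $\beta_n\le(\log n)^{-2}$ be deterministic, with $n\beta_n\to\infty$. Then $\cW_n(\beta_n)-\cF=O_p(1)$ if and only if $\beta_n=n^{-1+1/(\log\log n+O(1))}$.
\end{enumerate}
\end{Theorem}

To recover the constant term of $\cF$ as well, we use a quadrature rule for (\ref{eq:TI}).

\medskip\noindent{\bf Definition.}
Let $N\ge1$ be an integer. Cut $[0,1]$ at those of the points
\[
2^i/n,\qquad 2^{-i},\qquad i/N\qquad(i=0,1,\dots,N)
\]
that belong to it. This gives at most $3N+1$ intervals. If $n>4^N$, one of them is the \emph{central interval} $I_*=[2^N/n,\,2^{-N}]$. All other intervals are called \emph{short}. For a short interval $I$, let $\mathcal Q_I$ be the $N$-point Gauss--Legendre approximation to $\int_I\cE_n(\beta)\,d\beta$.

For the central interval, put $a=N\log2$. Let $x_1,\dots,x_N$ and $c_1,\dots,c_N$ be the nodes and weights of the $N$-point Gauss rule for the measure $x^{-2}dx$ on $[1/(\ell-a),\,1/a]$. Put $\beta_j=e^{1/x_j}/n$, and define
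\begin{equation}\label{eq:Fhat}
\widehat\cF_{n,N}=\sum_{I\ \mathrm{short}}\mathcal Q_I
+\sum_{j=1}^Nc_j\beta_j\,\cE_n(\beta_j)+\Bigl(|I_*|-\sum_{j=1}^Nc_j\beta_j\Bigr)\cE_n(1).
\end{equation}
If $n\le4^N$, only the first sum is present. The temperatures and weights depend only on $n$ and $N$.

\begin{Theorem}[Vanishing Error]\label{thm:many}
The criterion $\widehat\cF_{n,N}$ is a convex combination of at most $5N^2$ values of $\cE_n$. Almost surely, for all $n\ge2$ and $N\ge1$,
\[
|\widehat\cF_{n,N}-\cF|\le C\exp(M_n^2-cN).
\]
Thus $J\ge5$ temperatures give error $O_p(e^{-c\sqrt J})$, uniformly in $n$ and $J$. In particular, $\widehat\cF_{n,N_n}-\cF\to0$ in probability for every sequence $N_n\to\infty$.
\end{Theorem}

For the last part of the next theorem, a \emph{$J$-temperature procedure} is any rule that chooses $J$ inverse temperatures in $[0,\infty)$ one after another, observes $\cE_n$ at each of them, and returns a real number. Its choices and its output may be arbitrary functions of $n$, $p$, $q$, the sample and the values already observed. It has no other access to the prior.

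\begin{Theorem}[Lower Bounds]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(1)] If $U_1$ has positive variance, then every deterministic sequence $\beta_n\ge0$ satisfies
\[
\liminf_{n\to\infty}\PP\bigl(|\cE_n(\beta_n)-\cF|>\sqrt{\log n}\,\bigr)>0 .
\]
\item[(2)] Fix any $(q,p,\varphi)$ satisfying our assumptions, and any $J\ge1$. There are $2J+2$ priors, each satisfying the assumptions with this $q$ and $p$, such that no rule
\[
d_n+\sum_{j=1}^Jc_{nj}\,\cE_n(\beta_{nj})
\]
equals $\cF+o_p(1)$ for all of them. Here $d_n,c_{nj}\in\RR$ and $\beta_{nj}\ge0$ may depend on the sample, but not on the prior.
\item[(3)] There is a pair $(q,p)$ with $M_n=0$ that has the following property. For every integer $r\ge1$, there are a constant $C_r$ and a class $\mathcal P_r$ of smooth priors, uniformly bounded in $C^r(W)$ and uniformly bounded away from zero, such that for all $J\ge1$ and $n\ge e^{C_r\sqrt J}$ the output $\widetilde\cF$ of every $J$-temperature procedure satisfies, almost surely,
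\[
\sup_{\varphi\in\mathcal P_r}|\widetilde\cF-\cF|\ge e^{-C_r\sqrt J}.
\]
\end{enumerate}
\end{Theorem}

\noindent{\bf Remark.}
The constants of Theorem \ref{thm:many} are uniform over $\mathcal P_r$, because we can take $\varphi_1=1$ and a single $D$. On this class, the least number of temperatures that guarantees accuracy $\varepsilon$ for all $n$ is therefore of exact order $\log^2(1/\varepsilon)$ as $\varepsilon\to0$.

\medskip
The expansion also gives estimators of both invariants.

\begin{Corollary}\label{cor:inv}
Fix an integer $r\ge2$. Let $\Pi$ be the polynomial of degree at most $r-1$ with
\[
\Pi(j)=n^{-1+1/j}\bigl\{\cE_n(n^{-1+1/j})-\cE_n(1)\bigr\}\qquad(j=2,\dots,r+1).
\]
Put $\hat\lambda=\Pi(0)$ and $\hat m=1-\Pi'(0)\log n$. Then, with constants that also depend on $r$,
\[
\EE|\hat\lambda-\lambda|=O\bigl((\log n)^{-r}\bigr),\qquad
\EE|\hat m-m|=O\bigl((\log n)^{1-r}\bigr).
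\]
In particular, the integer nearest to $\hat m$ equals $m$ with probability tending to one.
\end{Corollary}

\section{Proofs of Main Results}

After Lemma \ref{lem:mom} is proved, we work on the almost sure event that every $M_n$ is finite.

\subsection{Proof of Lemma \ref{lem:mom}}

For $a\in L^6(q)$, put $\mathbb G_na=n^{-1/2}\sum_i(\EE[a(X_i)]-a(X_i))$. The Marcinkiewicz--Zygmund inequality gives $\|\mathbb G_na\|_6\le C\|a\|_6$.

An $L^6(q)$-valued analytic function has, near any point $u_0$, an expansion
\[
a(x,u)=\sum_\nu a_\nu(x)(u-u_0)^\nu,\qquad \sum_\nu\|a_\nu\|_6(2\rho)^{|\nu|}<\infty ,
\]
for some $\rho>0$. On the cube of radius $\rho$ about $u_0$, the function $\mathbb G_na(\cdot,u)$ and its partial derivatives are bounded by
$\sum_\nu(1+|\nu|/\rho)\rho^{|\nu|}|\mathbb G_na_\nu|$.
By Minkowski's inequality, this sum is bounded in $L^6$ uniformly in $n$.

We have $\xi_n(g_\alpha(u))=\mathbb G_na_\alpha(\cdot,u)$, and finitely many such cubes cover $[0,1]^d$. This bounds the supremum and the Lipschitz constant in every chart. On $\{K>\epsilon\}$ we have $|\xi_n(w)|\le\epsilon^{-1/2}|\mathbb G_nf(\cdot,w)|$, and the same argument applies to $f$ on the compact set $W$. \qed

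\subsection{Proof of Lemma \ref{lem:vol}}

The region $\{\epsilon<K\le t\}$ is empty for $t\le\epsilon$, so its contribution is at most $\|A\|(t/\epsilon)^{\lambda+\delta}$ in absolute value. It remains to treat one chart $\alpha$.

The function $B=((A\varphi_2)\circ g_\alpha)\,b_\alpha$ extends to $[0,1]^d$, with supremum and Lipschitz constant at most $C\|A\|$. Let $S=\{j:h_j+1=2\lambda k_j\}$, so that $|S|\le m$. Let $\sigma_j$ be the operator that sets $u_j=0$. Then
\[
B=\sum_{I\subset S}B_I,\qquad B_I=\prod_{j\in I}\sigma_j\prod_{j\in S\setminus I}(1-\sigma_j)\,B .
\]
The function $B_I$ depends only on $v=(u_j)_{j\notin I}$. It is bounded by $C\|A\|$, and also by $C\|A\|u_j$ for each $j\in S\setminus I$. Hence $|B_I|\le C\|A\|\prod_{j\in S\setminus I}u_j^{1/d}$. Put
\[
z(v)=\kappa_\alpha\prod_{j\notin I}u_j^{2k_j},\qquad
d\mu_I=B_I(v)\prod_{j\notin I}u_j^{h_j}\,dv .
\]
The number $h_j-2\lambda k_j$ equals $-1$ for $j\in S$ and exceeds $-1$ for $j\notin S$. So for sufficiently small $\delta>0$,
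\begin{equation}\label{eq:zint}
\int z^{-\lambda-\delta}\,d|\mu_I|\le C\|A\| .
\end{equation}

Let $V_I(y)$ be the mass of $\{\prod_{j\in I}u_j^{2k_j}\le y\}$ under the measure $\prod_{j\in I}u_j^{h_j}du_j$ on $[0,1]^I$. After this measure is normalized, the variables $-\log u_j^{2k_j}$ are independent and exponential with rate $\lambda$. Therefore, for $0<y<1$,
\[
V_I(y)=y^\lambda q_I\Bigl(\log\frac1y\Bigr),\qquad
q_I(x)=\prod_{j\in I}\frac1{h_j+1}\sum_{i=0}^{|I|-1}\frac{(\lambda x)^i}{i!},
\]
where $q_\emptyset=0$. For $y\ge1$, both sides are $O(y^{\lambda+\delta})$. Thus $V_I(y)=y^\lambda q_I(\log(1/y))+O(y^{\lambda+\delta})$ for all $y>0$. By (\ref{eq:zint}), the contribution of $B_I$ to the integral in the lemma is
\[
\int V_I(t/z)\,d\mu_I
=t^\lambda\int z^{-\lambda}q_I\Bigl(\log\frac1t+\log z\Bigr)d\mu_I+O(\|A\|t^{\lambda+\delta}).
\]
The integral on the right is linear in $A$, and is a polynomial in $\log(1/t)$ of degree at most $|I|-1$. Its coefficients are $O(\|A\|)$, by (\ref{eq:zint}) and the boundedness of $z$. Summing over $I$ and $\alpha$ defines $Q_A$.

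A term of degree $m-1$ arises only when $I=S$ and $|S|=m$, which happens in at least one chart. Its coefficient is a positive multiple of $\int z^{-\lambda}d\mu_S$, and $B_S$ is the restriction of $B$ to the face $\{u_j=0,\ j\in S\}$. On this face $\varphi_2\circ g_\alpha\ge1/D$, and $b_\alpha>0$ almost everywhere. This proves the assertions about $\Lambda$. \qed

\subsection{First Preparation: the Posterior without Fluctuation}

Put $T=\tau K(w)$ and $Z(\tau)=\int e^{-T}\varphi\,dw$. Let $\langle\cdot\rangle_\tau$ be the average for the density $e^{-T}\varphi/Z(\tau)$, and let $H(\tau)=\langle T\rangle_\tau$.

\begin{Lemma}\label{lem:pop}
There is $s_0\ge1$ such that, for $s=\log\tau\ge s_0$ and $\gamma\in\{1/2,3/2\}$,
\begin{gather}
c\,\tau^{-\lambda}s^{m-1}\le Z(\tau)\le C\tau^{-\lambda}s^{m-1},\label{eq:Z}\\
H(\tau)=\lambda-\frac{P'(s)}{P(s)}+O(\tau^{-\delta})=\lambda-\frac{m-1}{s}+O(s^{-2}),\label{eq:H}\\
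\langle T^\gamma A\rangle_\tau=\frac{\Gamma(\lambda+\gamma)}{\Gamma(\lambda)}\frac{\Lambda(A)}{\Lambda(1)}+O\Bigl(\frac{\|A\|}s\Bigr).\label{eq:TA}
\end{gather}
For all $\tau\ge0$, we have $Z(\tau/2)\le CZ(5\tau/4)$ and $0\le H(\tau)\le C$.
\end{Lemma}

\begin{proof}
Let $\gamma\in\{0,1/2,1,3/2\}$. Since $T^\gamma e^{-T}=\int_T^\infty(y^\gamma-\gamma y^{\gamma-1})e^{-y}dy$, Fubini's theorem and Lemma \ref{lem:vol} with $t=y/\tau$ give
\[
\tau^\lambda\int T^\gamma e^{-T}A\,\varphi\,dw
=\int_0^\infty(y^\gamma-\gamma y^{\gamma-1})e^{-y}y^\lambda Q_A(s-\log y)\,dy+O(\|A\|\tau^{-\delta}).
\]
The integral on the right is a polynomial in $s$ with coefficients $O(\|A\|)$. Its coefficient of $s^{m-1}$ is $\lambda\Gamma(\lambda+\gamma)\Lambda(A)$. For $A=1$ and $\gamma=0$, the polynomial is $P$. For $A=1$ and $\gamma=1$, it is $\lambda P-P'$, because integration by parts gives
\[
\int_0^\infty e^{-y}y^{\lambda+1}Q_1(s-\log y)\,dy=(\lambda+1)P(s)-P'(s).
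\]
Since $\Lambda(1)\ge c$, we obtain (\ref{eq:Z}) for large $s_0$. Taking ratios gives (\ref{eq:H}) and (\ref{eq:TA}).

The bound $Z(\tau/2)\le CZ(5\tau/4)$ follows from (\ref{eq:Z}) for large $\tau$, and from $e^{-\tau\max K}\le Z(\tau)\le1$ for bounded $\tau$. It implies $\langle e^{T/2}\rangle_\tau=Z(\tau/2)/Z(\tau)\le C$, so $H$ is bounded.
\end{proof}

\subsection{Second Preparation: the Effect of the Fluctuation}

Let $0\le\beta\le1$, $\tau=n\beta$ and $Y=\sqrt{\beta T}\,\xi_n$. By (\ref{eq:xi}),
\begin{equation}\label{eq:TY}
\beta nK_n=T-Y,\qquad |Y|\le M_n\sqrt{\beta T}\le T/4+\beta M_n^2 .
\end{equation}
For $0\le\theta\le1$, let $\langle\cdot\rangle_{\tau,\theta}$ be the average for the density proportional to $e^{-T+\theta Y}\varphi$. It equals $\langle\cdot\rangle_\tau$ at $\theta=0$ and $\EE_w^\beta$ at $\theta=1$. By (\ref{eq:TY}) and Lemma \ref{lem:pop},
\begin{equation}\label{eq:exp}
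\langle e^{T/4}\rangle_{\tau,\theta}\le e^{2\beta M_n^2}\frac{Z(\tau/2)}{Z(5\tau/4)}\le Ce^{2\beta M_n^2}.
\end{equation}
Under each of these densities, the event $\{T>8M_n^2+t\}$ thus has probability at most $Ce^{-t/4}$. It follows that
\begin{equation}\label{eq:L3}
\langle T^3\rangle_{\tau,\theta}^{1/3}\le CR_n^2,\qquad
\langle|Y|^3\rangle_{\tau,\theta}^{1/3}\le C\sqrt\beta\,R_n^2 .
\end{equation}

\begin{Lemma}\label{lem:comp}
For all $0\le\beta\le1$,
\begin{gather}
|\beta e_n(\beta)-H(\tau)|\le C\sqrt\beta\,R_n^4,\label{eq:first}\\
\bigl|\beta e_n(\beta)-H(\tau)-\sqrt\beta\,\bigl\langle(T-H(\tau)-1)\sqrt T\,\xi_n\bigr\rangle_\tau\bigr|\le C\beta R_n^6 .\label{eq:second}
\end{gather}
In particular, $|e_n(1)|\le CR_n^4$.
\end{Lemma}

\begin{proof}
Let $\Psi(\theta)=\langle T-\theta Y\rangle_{\tau,\theta}$, so that $\Psi(0)=H(\tau)$ and $\Psi(1)=\beta e_n(\beta)$. The functions $T$ and $Y$ are bounded, so we may differentiate under the integral:
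\begin{align*}
\Psi'(\theta)&=-\langle Y\rangle_{\tau,\theta}+\mathrm{Cov}(T-\theta Y,Y),\\
\Psi''(\theta)&=-2\,\mathrm{Var}(Y)+\mathrm{Cum}(T-\theta Y,Y,Y).
\end{align*}
All moments refer to $\langle\cdot\rangle_{\tau,\theta}$, and $\mathrm{Cum}$ is the mean of the product of the three centered variables. H\"older's inequality and (\ref{eq:L3}) give $|\Psi'|\le C\sqrt\beta R_n^4$ and $|\Psi''|\le C\beta R_n^6$. Taylor's formula at $\theta=0$ yields both inequalities. The last assertion follows from (\ref{eq:first}) and $H\le C$.
\end{proof}

The function $e_n$ is a ratio of two entire functions of $\beta$. The next lemma keeps its poles away from $[0,1]$.

\begin{Lemma}\label{lem:hol}
There is a constant $C_1\ge5$ with the following property. Let $0\le\beta\le1$, $\bar\beta=\max(\beta,1/n)$ and $\Omega\ge C_1(1/\bar\beta+M_n^2)$. Then $e_n$ is holomorphic, with $|e_n|\le6\Omega$, on the complex disc of radius $1/(2\Omega)$ about $\beta$.
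\end{Lemma}

\begin{proof}
We first show that
\[
\EE_w^\beta\bigl[\exp(\bar\beta|nK_n|/5)\bigr]\le C\exp(3\bar\beta M_n^2).
\]
If $\beta\ge1/n$, this follows from $\beta|nK_n|\le5T/4+\beta M_n^2$ and (\ref{eq:exp}). If $\beta<1/n$, it follows from the pointwise bound $|K_n|\le5K/4+M_n^2/n$.

Jensen's inequality with the power $5/(\bar\beta\Omega)\le1$ now gives
\[
\EE_w^\beta\bigl[e^{|nK_n|/\Omega}\bigr]\le
\exp\Bigl(\frac{5(\log C+3\bar\beta M_n^2)}{C_1(1+\bar\beta M_n^2)}\Bigr)\le\frac32
\]
when $C_1$ is large. Let $|z|\le1/(2\Omega)$. Then $|\EE_w^\beta[e^{-znK_n}]-1|\le1/2$. Using $y\le2\Omega e^{y/(2\Omega)}$, we also get $|\EE_w^\beta[nK_ne^{-znK_n}]|\le3\Omega$. The lemma follows from
\[
e_n(\beta+z)=\frac{\EE_w^\beta[nK_ne^{-znK_n}]}{\EE_w^\beta[e^{-znK_n}]}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Apply (\ref{eq:TA}) with $A=\xi_n$, and use $H(\tau)=\lambda+O(1/s)$. This gives
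\begin{align*}
\bigl\langle(T-H(\tau)-1)\sqrt T\,\xi_n\bigr\rangle_\tau
&=\frac{\Gamma(\lambda+3/2)-(\lambda+1)\Gamma(\lambda+1/2)}{\Gamma(\lambda)}\,\frac{\Lambda(\xi_n)}{\Lambda(1)}+O\Bigl(\frac{M_n}s\Bigr)\\
&=U_n\sqrt{\lambda/2}+O(M_n/s),
\end{align*}
because the numerator of the first fraction is $-\Gamma(\lambda+1/2)/2$. Substitute this and the first equality of (\ref{eq:H}) into (\ref{eq:second}), divide by $\beta$, and use (\ref{eq:e}). \qed

\subsection{Proof of Theorem \ref{thm:two}}

By (\ref{eq:TY}) with $\beta=1$,
\[
e^{-M_n^2}Z(5n/4)\le\int e^{-nK_n}\varphi\,dw\le e^{M_n^2}Z(3n/4).
\]
Together with (\ref{eq:Z}), this gives, for large $n$,
\begin{equation}\label{eq:Fexp}
\cF=nL_n(w_0)+\lambda\ell-(m-1)\log\ell+O(R_n^2).
\end{equation}
Suppose $\beta\le\ell^{-2}$ and $s\ge s_0$. Since $\ell\sqrt\beta\le1$, Lemma \ref{lem:comp} gives
\[
\cW_n(\beta)-nL_n(w_0)=\ell\beta e_n(\beta)+(1-\beta\ell)e_n(1)=\ell H(\tau)+O(R_n^4).
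\]
By (\ref{eq:H}) and (\ref{eq:Fexp}),
\begin{equation}\label{eq:Werr}
\cW_n(\beta)-\cF=(m-1)\Bigl(\log\ell-\frac\ell s\Bigr)+O\Bigl(\frac\ell{s^2}\Bigr)+O(R_n^4),
\end{equation}
where the first two terms on the right are deterministic.

For $\beta=\beta_n^\circ$ we have $s=\ell/\log\ell$, and the restrictions on $\beta$ hold for large $n$. The first term of (\ref{eq:Werr}) vanishes, and $\ell/s^2=(\log\ell)^2/\ell\to0$. With Lemma \ref{lem:mom}, this proves (1).

The condition in (2) means that $\ell/s=\log\ell+O(1)$. It implies $\ell/s^2\to0$, so it is sufficient by (\ref{eq:Werr}). Conversely, if the error is $O_p(1)$, then the deterministic sequence
\[
(m-1)\log\ell-\frac\ell s\bigl(m-1+O(1/s)\bigr)
\]
is bounded. Since $m\ge2$ and $s\to\infty$, this forces $\ell/s\sim\log\ell$. Then $\ell/s^2\to0$, and hence $\ell/s=\log\ell+O(1)$. \qed

\subsection{Proof of Theorem \ref{thm:many}}

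We use two classical facts.
\begin{enumerate}
\item[(G1)] An $N$-point Gauss rule for a positive weight on a compact interval has interior nodes and positive weights. It is exact for polynomials of degree at most $2N-1$. If $\phi$ is smooth and $\phi^{(2N)}\ge0$, the Gauss sum of $\phi$ is at most its integral \citep[Section 2.7]{DR}.
\item[(G2)] Let a function be holomorphic and bounded by $B$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. Then on $[-1,1]$ it is within $2B\varrho^{-j}/(\varrho-1)$ of a polynomial of degree at most $j$ \citep[Theorem 8.2]{Tref}.
\end{enumerate}

\noindent\emph{Weights.}
The number of temperatures is at most $N(3N+1)+1\le5N^2$, and the weights sum to $1$. Only the sign of the last weight in (\ref{eq:Fhat}) needs checking. The substitution $\beta=e^{1/x}/n$ shows that $|I_*|=\int n^{-1}e^{1/x}x^{-2}dx$ over $[1/(\ell-a),1/a]$. All even derivatives of $e^{1/x}=\sum_ix^{-i}/i!$ are positive for $x>0$. So (G1) gives $\sum_jc_j\beta_j\le|I_*|$.

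Each part of the rule is exact for constants. By (\ref{eq:e}) and (\ref{eq:TI}), it suffices to bound the quadrature errors for $e_n$.

\medskip\noindent\emph{Short intervals.}
A short interval $I$ lies in $[0,1/n]$ or in an interval of the form $[b,2b]$. Hence $|I|\le\bar\beta$ for every $\beta\in I$. Also $|I|\le1/N$. Put $\omega=C_1(1+M_n^2/N)$. Lemma \ref{lem:hol} then applies at every $\beta\in I$ with $\Omega=\omega/|I|$.

Map $I$ affinely onto $[-1,1]$. In the new variable, $e_n$ is holomorphic and bounded by $6\omega/|I|$ within distance $1/\omega$ of $[-1,1]$. This region contains the ellipse with $\varrho=1+1/\omega$. By (G1), the quadrature error is at most $2|I|$ times the uniform distance from $e_n$ to the polynomials of degree at most $2N-1$. By (G2), it is therefore at most
\[
24\,\omega^2(1+1/\omega)^{-(2N-1)}\le24\,\omega^2e^{-N/(2\omega)}.
\]
Since $N/\omega\ge(N-M_n^2)/C_1$, the total error of the short intervals is at most
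\begin{equation}\label{eq:short}
CNR_n^4\exp\Bigl(\frac{M_n^2-N}{2C_1}\Bigr)\le C\exp(M_n^2-cN).
\end{equation}

\noindent\emph{The central interval.}
Here $s=\log(n\beta)$ ranges over $[a,\ell-a]$, where $a=N\log2$. Put $s_j=1/x_j$ and $\Phi(s)=\beta\{e_n(\beta)-e_n(1)\}$. The quadrature error is
\[
\Delta(\Phi)=\int_a^{\ell-a}\Phi(s)\,ds-\sum_{j=1}^Nc_j\Phi(s_j).
\]
The substitution $x=1/s$ turns $ds$ into the measure $x^{-2}dx$. So $\Delta$ vanishes on polynomials in $1/s$ of degree at most $2N-1$.

We claim that there is a polynomial $\pi_N$ of degree at most $2N-1$ with
\begin{equation}\label{eq:Happ}
|H(e^s)-\pi_N(1/s)|\le Ce^{-cN}s^{-2}\qquad(s\ge a).
\end{equation}
Write $P'(s)/P(s)=\sum_{i=1}^{m-1}(s-\rho_i)^{-1}$, where the roots satisfy $|\rho_i|\le\rho$ for a constant $\rho$. Suppose $a\ge\max(s_0,2\rho)$. Then for $s\ge a$,
\[
\Bigl|\frac1{s-\rho_i}-\sum_{l=0}^{2N-2}\frac{\rho_i^l}{s^{l+1}}\Bigr|
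\le\frac2s\Bigl(\frac\rho s\Bigr)^{2N-1}\le\frac{2\rho\,4^{1-N}}{s^2},
\qquad e^{-\delta s}\le\frac{Ce^{-\delta a/2}}{s^2}.
\]
So (\ref{eq:Happ}) follows from (\ref{eq:H}). For the boundedly many remaining values of $N$, take $\pi_N(x)=\lambda-(m-1)x$, and use (\ref{eq:H}) and the boundedness of $H$. This proves the claim.

By Lemma \ref{lem:comp}, for $s\le\ell-a$,
\[
|\Phi(s)-H(e^s)|\le CR_n^4e^{-(\ell-s)/2}\le CR_n^4e^{-a/4}(\ell-s)^{-2}.
\]
Combining this with (\ref{eq:Happ}), we get
\[
|\Phi(s)-\pi_N(1/s)|\le CR_n^4e^{-cN}\chi(s),\qquad \chi(s)=s^{-2}+(\ell-s)^{-2}.
\]
In terms of $x=1/s>1/\ell$,
\[
\chi=x^2+\frac1{\ell^2}\Bigl(1+\frac2{\ell x-1}+\frac1{(\ell x-1)^2}\Bigr),
\]
and all even derivatives of this function of $x$ are nonnegative. By (G1),
\[
\sum_jc_j\chi(s_j)\le\int_a^{\ell-a}\chi(s)\,ds\le\frac2a .
\]
This bound does not depend on $n$. Since the $c_j$ are positive, $|\Delta(\Phi)|\le CR_n^4e^{-cN}$.

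Adding (\ref{eq:short}) proves the inequality of the theorem. The remaining assertions follow from Lemma \ref{lem:mom}, with $N=\lfloor\sqrt{J/5}\rfloor$ for a given $J$. \qed

\subsection{Proof of Theorem \ref{thm:lower}, Parts (1) and (2)}

(1) By Theorem \ref{thm:main} and (\ref{eq:Fexp}), $(\mathrm{WBIC}-\cF)/\sqrt\ell$ converges in law to a nondegenerate normal variable. So both $\{\mathrm{WBIC}-\cF>\sqrt\ell\}$ and $\{\mathrm{WBIC}-\cF<-\sqrt\ell\}$ have positive limiting probability. If $\beta_n\le1/\ell$, then $\cE_n(\beta_n)\ge\mathrm{WBIC}$, and we use the first event. Otherwise $\cE_n(\beta_n)\le\mathrm{WBIC}$, and we use the second.

\medskip\noindent
(2) Let $\bar K=\int K\varphi\,dw>0$. For $\theta>0$, the prior $\varphi_\theta=(\theta+K)\varphi/(\theta+\bar K)$ satisfies our assumptions. Let $\cF$ and $\EE_w^\beta$ refer to $\varphi$. The free energy for $\varphi_\theta$ satisfies
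\[
\cF_\theta-\cF=\log\frac{\theta+\bar K}{\theta+\EE_w^1[K]}\ \longrightarrow\ y(\theta):=\log(1+\bar K/\theta)
\]
in probability, because $\EE_w^1[K]\le CR_n^2/n$ by (\ref{eq:L3}). The average (\ref{eq:E}) for $\varphi_\theta$ is
\[
\frac{\theta\,\EE_w^\beta[nL_n]+\EE_w^\beta[K\,nL_n]}{\theta+\EE_w^\beta[K]} .
\]
Let $y_n(\theta)$ be the value of the rule for $\varphi_\theta$, minus $\cF$. The last display shows that $y_n$ is a ratio of two polynomials in $\theta$ of degree at most $J$, with positive denominator.

The function $y$ is not rational, so the $2J+2$ functions $\theta^l$ and $\theta^ly(\theta)$, $0\le l\le J$, are linearly independent. Hence there are $\theta_1,\dots,\theta_{2J+2}>0$ for which the square matrix with rows
\[
\bigl(1,\theta_i,\dots,\theta_i^J,\ y(\theta_i),\theta_iy(\theta_i),\dots,\theta_i^Jy(\theta_i)\bigr)
\]
has nonzero determinant. These points do not depend on the rule. When $y$ is replaced by $y_n$, the determinant is zero for every sample. So $y_n(\theta_i)$ cannot converge in probability to $y(\theta_i)$ for every $i$. \qed

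\subsection{Proof of Theorem \ref{thm:lower}, Part (3)}

We need a lemma on rational functions. Its constants are absolute.

\begin{Lemma}\label{lem:rat}
Let $J\ge1$, $x_1,\dots,x_J\ge0$, $N_0=500J^3$ and $N_1=N_0\lceil e^{\sqrt J}\rceil$. There are real numbers $a_l$, indexed by the integers $N_0\le l\le N_1$, such that
\[
\sum_l|a_l|\le1,\qquad \sum_la_l\ge e^{-C\sqrt J},\qquad
\sum_l\frac{a_l\,l^2}{(x_j+l^2)^2}=0\quad(j=1,\dots,J).
\]
\end{Lemma}

\begin{proof}
By the duality between the maximum norm and the sum norm, it suffices to show that every function
\[
\phi(y)=1-\sum_{j=1}^J\frac{\gamma_j\,y}{(x_j+y)^2},\qquad\gamma_j\in\RR,
\]
satisfies $\max_l|\phi(l^2)|\ge e^{-C\sqrt J}$. Put $y_0=N_0^2$, $y_1=N_1^2$ and $\eta=\max_{[y_0,y_1]}|\phi|$.

\medskip\noindent\emph{Step 1: $\max_l|\phi(l^2)|\ge\eta/2$.}
Write $\phi=S/V$, where $V(y)=\prod_j(x_j+y)^2$ and $\deg S\le2J$. Every $y\in[y_0,y_1]$ lies in some interval $[v,(1+1/J)v]\subset[y_0,y_1]$. On this interval, $\max V\le e^2\min V$. Markov's inequality for polynomials gives $|S'|\le2(2J)^2(J/v)\,\eta\max V$ there. Since $V'/V\le2J/y$ and $y\le2v$,
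\[
|y\phi'(y)|\le(16e^2J^3+2J)\eta\le121J^3\eta .
\]
Every $\log y$ in our range is within $2/N_0$ of some $\log l^2$. As $242J^3/N_0<1/2$, Step 1 follows.

\medskip\noindent\emph{Step 2: $\eta\ge e^{-C\sqrt J}$.}
Let $A=\log(N_1/N_0)$, so that $\sqrt J\le A\le\sqrt J+1$. The function $\zeta(y)=\sqrt{(y_1-y)/(y_0-y)}$ maps the complement of $[y_0,y_1]$ in the Riemann sphere conformally onto the right half-plane. It satisfies $\zeta(\infty)=1$ and $\zeta(0)=e^A$. Put $\zeta_j=\zeta(-x_j)>0$, and define
\[
B(z)=\prod_{j=1}^J\frac{z-\zeta_j}{z+\zeta_j},\qquad
G(y)=\int_1^{\zeta(y)}\frac{B(z)^2}{(1+z)^2}\,dz .
\]
In the right half-plane $|B|\le1$. Integrating first horizontally and then vertically shows that $|G|\le1/2+\pi/2<3$. Moreover $G(\infty)=0$ and $G'(-x_j)=0$.

The function
\[
\frac{G(y)\phi(y)}y=\frac{G(y)}y-\sum_j\frac{\gamma_jG(y)}{(x_j+y)^2}
\]
is $O(|y|^{-2})$ at infinity, and its residues outside $[y_0,y_1]$ sum to $G(0)$. Shrinking a contour onto the two sides of $[y_0,y_1]$ gives
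\[
|G(0)|\le\frac3\pi\,\eta\log\frac{y_1}{y_0}\le2A\eta .
\]
On the other hand, $|B(e^t)|=\prod_j|\tanh((t-\log\zeta_j)/2)|$, and $\int_{\RR}\log|\tanh(t/2)|\,dt=-\pi^2/2$. Jensen's inequality therefore yields
\[
G(0)\ge\frac{e^{-A}}4\int_0^AB(e^t)^2\,dt\ge\frac A4\exp\Bigl(-A-\frac{\pi^2J}A\Bigr).
\]
Hence $\eta\ge\frac18\exp(-A-\pi^2J/A)\ge e^{-C\sqrt J}$.
\end{proof}

We now construct the model. Let $W$ be the closed unit disc in $\RR^2$, let $q$ be uniform on $[0,1]$, and let
\[
p(x|w)=\begin{cases}\frac12e^{-|w|^2},&0\le x\le1,\\[2pt] 1-\frac12e^{-|w|^2},&1<x\le2.\end{cases}
\]
Then $w_0=0$, and $f(x,w)=|w|^2$ for $q$-almost every $x$. So $K_n=K=|w|^2$ and $M_n=0$ almost surely. Let $\mathcal P_r$ consist of the priors $(1+\psi(|w|^2))/\pi$, where $\psi$ is smooth, $\int_0^1\psi(t)\,dt=0$, and $|\psi^{(i)}|\le1/2$ for $0\le i\le r$. All our assumptions hold. With $Z_\psi(\tau)=\int_0^1e^{-\tau t}(1+\psi(t))\,dt$, we have
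\[
\cE_n(\beta)=n\log2-n(\log Z_\psi)'(n\beta),\qquad \cF=n\log2-\log Z_\psi(n).
\]

Fix the sample and run the procedure with $\psi=0$. Let $\beta_1,\dots,\beta_J$ be the temperatures it chooses. Apply Lemma \ref{lem:rat} with $x_j=(n\beta_j/2\pi)^2$, and put
\[
\psi(t)=\kappa\sum_la_l\cos(2\pi lt),\qquad\kappa=\tfrac12(2\pi N_1)^{-r}.
\]
This defines a prior in $\mathcal P_r$. For $\tau>0$ we have $Z_0(\tau)=(1-e^{-\tau})/\tau$ and
\[
\int_0^1e^{-\tau t}\cos(2\pi lt)\,dt=\frac{(1-e^{-\tau})\,\tau}{\tau^2+4\pi^2l^2}.
\]
Therefore, for all $\tau\ge0$,
\[
\frac{Z_\psi(\tau)}{Z_0(\tau)}=1+\kappa\sum_l\frac{a_l\,x}{x+l^2},\qquad x=\Bigl(\frac\tau{2\pi}\Bigr)^2 .
\]
The derivative of this ratio with respect to $x$ is $\kappa\sum_la_ll^2/(x+l^2)^2$, which vanishes at every $x_j$. So the two priors give the same values $\cE_n(\beta_j)$. By induction on $j$, the procedure chooses the same temperatures for both priors, and it returns the same number.

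At $\tau=n$, the ratio is at least $1+\kappa\{e^{-C\sqrt J}-(2\pi N_1/n)^2\}$. Also $2\pi N_1\le e^{C\sqrt J}$. So if $C_r$ is large enough and $n\ge e^{C_r\sqrt J}$, the two free energies differ by at least $2e^{-C_r\sqrt J}$. For one of the two priors, the error is at least half of this. \qed

\subsection{Proof of Corollary \ref{cor:inv}}

For large $s$, the function $\lambda-P'(s)/P(s)$ has a convergent expansion $\sum_{i\ge0}\lambda_is^{-i}$, with $\lambda_0=\lambda$ and $\lambda_1=-(m-1)$. At $\beta=n^{-1+1/j}$ we have $s=\ell/j$, $\sqrt\beta\le n^{-1/4}$ and $\tau^{-\delta}\le n^{-\delta/(r+1)}$. By (\ref{eq:H}) and Lemma \ref{lem:comp},
\[
\Pi(j)=\sum_{i=0}^{r-1}\lambda_i\,\ell^{-i}j^i+O(R_n^4\ell^{-r})\qquad(j=2,\dots,r+1).
\]
Interpolation at these fixed points is a linear map that does not depend on $n$. Hence the coefficient of degree $i$ in $\Pi$ is $\lambda_i\ell^{-i}+O(R_n^4\ell^{-r})$. The cases $i=0,1$ and Lemma \ref{lem:mom} give the two bounds. Markov's inequality gives the last assertion. \qed

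\section{How to Use the Criteria}

\subsection{Statistical Model Selection}

For each candidate model, sample the ordinary posterior and the posterior at $\beta_n^\circ$, average $nL_n$ over each sample, and form (\ref{eq:W}). By Theorem \ref{thm:two}, if the free energies of two models differ by an amount that diverges in probability, this criterion orders them as $\cF$ does with probability tending to one.

This covers two models with the same optimal density and the same RLCT but different multiplicities. Their free energies differ at order $\log\log n$, a term that is absent from WBIC. If the value of a Bayes factor is wanted, $\widehat\cF_{n,N}$ with $N\to\infty$ gives it with relative error $o_p(1)$.

By (\ref{eq:TY}) and (\ref{eq:L3}), the posterior standard deviation of $\beta nL_n$ is at most $CR_n^2$ for all $\beta\le1$. With $S$ independent posterior draws at each temperature, the Monte Carlo error of $\cW_n(\beta_n^\circ)$ is thus $O_p(\log n/\sqrt S)$. This is the same bound as for WBIC.

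\subsection{Estimating the RLCT and Its Multiplicity}

For $r=2$, Corollary \ref{cor:inv} uses three temperatures. Put
\[
\Pi_2=n^{-1/2}\{\cE_n(n^{-1/2})-\cE_n(1)\},\qquad
\Pi_3=n^{-2/3}\{\cE_n(n^{-2/3})-\cE_n(1)\}.
\]
Then
\[
3\Pi_2-2\Pi_3=\lambda+O_p\bigl((\log n)^{-2}\bigr),\qquad
1+(\Pi_2-\Pi_3)\log n=m+O_p\bigl((\log n)^{-1}\bigr).
\]
The first formula improves the rate $O_p((\log n)^{-1/2})$ of \citet{W2013} and \citet{ImaiA}. The second gives the estimator of the multiplicity that \citet{ImaiA} asked for.

\section{Discussion}

\subsection{Other Methods of Evaluating the Free Energy}

Identity (\ref{eq:TI}) is the basis of thermodynamic integration and of the power posterior method \citep{GM,FP}. The choice of temperatures and the discretization error have been studied by \citet{CG} and \citet{FHW}, among others. For a fixed sample, any convergent quadrature rule recovers $\cF$. What Theorem \ref{thm:many} adds is a rate that is uniform in $n$, for singular models.

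A geometric sequence of temperatures with fixed ratio needs a number of terms proportional to $\log n$ to pass from $1/n$ to $1$. Over most of this range, however, $\beta e_n(\beta)$ is close to a rational function of $\log(n\beta)$. This is why a single Gauss rule can cover the central interval. Table \ref{tab:cmp} compares the guarantees.

\begin{table}[tb]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Criterion & Temperatures & Needs $\lambda,m$ & Error\\
\hline
WBIC & 1 & no & $O_p(\sqrt{\log n})$\\
singular BIC & none & yes & $O_p(1)$\\
$\cW_n(\beta_n^\circ)$ & 2 & no & $O(1)$ in $L^1$\\
$\widehat\cF_{n,N}$ & $J$ & no & $O_p(e^{-c\sqrt J})$\\
\hline
\end{tabular}
\caption{Approximations of the Bayes free energy}\label{tab:cmp}
\end{table}

\subsection{Origin of the Techniques}

The standard representation, the process $\xi_n$ and the form of $U_n$ are due to \citet{W2009,W2013}. The term $-(m-1)/\log\tau$ in (\ref{eq:H}) is what formal differentiation of the free energy asymptotics predicts; compare \citet{Cai}, who notes the logarithmically slow convergence at multiplicity two. The quantity $\beta\{\cE_n(\beta)-\cE_n(1)\}$ is close in form to the estimator of \citet{Lau}, who subtract the loss at a trained parameter.

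Gauss rules on geometrically graded intervals are a standard source of root-exponential convergence \citep{Schwab}. The use of a Blaschke product in Lemma \ref{lem:rat} follows the lower bounds for rational approximation and for quadrature in Hardy spaces \citep{Newman,Andersson}.

\subsection{Limitations}

Our theorems concern exact posterior averages, and they count temperatures. They do not bound the mixing time of a sampler, and Theorem \ref{thm:lower} does not restrict methods that use other information about the posterior or the prior. The constants in the exponents of the upper and lower bounds are not matched.

As in the theory of WBIC, the true distribution is fixed, and the constants are not claimed to be uniform in $q$. The effective sample size $n\beta_n^\circ=n^{1/\log\log n}$ grows slowly, so the prior may have a strong effect on $\cW_n(\beta_n^\circ)$ at moderate $n$. We have not carried out numerical experiments.

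\section{Conclusion}

We refined the expansion underlying WBIC and made it uniform in the temperature. Without knowledge of the true distribution, two posterior averages determine the Bayes free energy of a singular model up to bounded error, and three determine the multiplicity. With $J$ averages, the error decays like $e^{-c\sqrt J}$ uniformly in the sample size, and the order of this exponent cannot be improved.

\end{document}
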